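\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Index Scheduling Under Stochastic Switchover: Logarithmic Capacity Guarantees\\ for Independent Markov Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server that pays a random, pair-dependent delay to change queues must judge which good links are worth the trip. Mohammadalizadeh and Karl state that their index rule, ACI, stabilizes a fraction of the capacity region that is inversely proportional to the largest delay $\tau_{\max}$. We prove logarithmic guarantees instead, for $N$ independent finite-state Markov links with known statistics. Suppose first that each pair of queues has a fixed phase-type delay law whose standard deviation is at most its mean, and that the means in opposite directions agree within a constant factor. Then an index scheduler with polynomial-time tables stabilizes a fraction $\Omega(\log\log N/\log N)$ of the capacity region, however long the delays are. A second index scheduler handles asymmetric and temporally correlated delays, generated by a mechanism with $n$ state--action pairs that can forget its initial state in $D$ slots. It stabilizes a fraction $\Omega(1/\log(nD))$, which is $\Omega(1/\log(N\tau_{\max}))$ for arbitrary fixed bounded delay laws. Finally, no index scheduler guarantees more than $O(\log\log N/\log N)$, even when $\tau_{\max}=2$. The first bound therefore has the optimal order for this class, and the fraction stated for ACI cannot hold in general.
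\end{abstract}

\section{Introduction}
Many directional communication systems share one transmitter among parallel queues whose links fluctuate. Redirecting the transmitter takes time, and that time is random and depends on both endpoints. The exact optimum requires a dynamic program over the joint state of all links. Practical designs use an \emph{index}: every link receives a score, and the best score determines the action. This paper asks how much capacity such a design can guarantee.

The optical backhaul of \cite{aci} is a concrete case. A relay drone steers one beam among several receivers. Each move consists of a mechanical slew and a random number of acquisition attempts, during which the target link may fade. For this system, Mohammadalizadeh and Karl propose the Adaptive Channel and switch-aware Index (ACI). Their main theorem states that ACI stabilizes the interior of the capacity region scaled by
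\begin{equation}
\zeta_{\mathrm{ACI}}=\frac{1}{(1+\gamma)(1+\beta\tau_{\max})},
\label{eq:aci}
\end{equation}
where $\beta,\gamma\ge0$ are tuning parameters. For fixed $\beta>0$ this factor decays like $1/\tau_{\max}$, and it vanishes when the number of attempts is unbounded.

We work with finite-state Markov links whose private states are independent and whose statistics are known. Our contributions are as follows. We (i) give an index scheduler with scale factor $\Omega(\log\log N/\log N)$, free of $\tau_{\max}$, for fixed and roughly symmetric delay laws of moderate variance (Theorem~\ref{th:pti}); (ii) obtain a logarithmic factor for asymmetric and dependent delays, in terms of the size and forgetting time of the switching mechanism (Theorem~\ref{th:phi}); and (iii) prove that the order in (i) is optimal among index schedulers, which also refutes \eqref{eq:aci} as a general guarantee (Theorem~\ref{th:lower}). Neither scale factor depends on the link rates or on how slowly the private link states mix.

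\section{Related Work}
Without switching delays, Max-Weight scheduling stabilizes the interior of the capacity region \cite{te}. Biasing it towards the current schedule preserves this property under switching delays when service is independent across slots \cite{hsieh}. For channels with memory, the closest work is that of \c{C}elik, Le and Modiano \cite{celik}. Their frame-based policy approaches the whole region, but it solves a linear program whose size is exponential in $N$. Their myopic index policy attains at least $90\%$ of the region for two queues with one-slot switchover. Near-optimal algorithms for Markov metrical task systems \cite{coester} also scale with the size of the driving chain, which here is the product of all link chains. In the bandit literature, constant factors are known for structured restless arms with per-arm switching costs \cite{gms}, and for metric switching costs when unplayed arms are frozen \cite{gm}. For general restless links with pair-dependent delays of arbitrary size, we know of no earlier proof that a polynomial-time scheduler beats the elementary factor $1/N$.

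Several of our ingredients are established. Charging one link for the server's time follows the Gittins and Whittle indices \cite{weber,whittle}. Choosing the charge to balance an upper and a lower bound appears in \cite{gms} and in threshold prophet inequalities \cite{samuel}. Sums of single-arm value functions are a standard upper bound \cite{adelman}, and backlog-weighted frames are used in \cite{celik}. What we add is to set the charge by the expected \emph{number of links willing to pay it}. Independence then controls that number at all server positions at once.

\section{System Model}
\subsection{Queueing Formulation}
There are $N\ge2$ queues and time is slotted. If $S_i(t)$ is the service offered to queue $i$, then
\begin{equation}
Q_i(t+1)=(Q_i(t)-S_i(t))^++A_i(t).
\end{equation}
The arrival vectors $A(t)$ are i.i.d.\ with mean $\lambda$ and finite second moments, and are independent of the link and switching randomness. The system is \emph{stable} if
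\[
\limsup_{t\to\infty}\frac1t\sum_{s<t}\sum_i\E Q_i(s)<\infty .
\]
The capacity region $\C$ is the closure of the set of $\lambda$ stabilized by some causal scheduler, with no limit on its computation.

\subsection{Link Characteristics}
Link $i$ has an observed private state $X_i(t)$. This is a finite, irreducible, aperiodic Markov chain with transition matrix $P_i$ and stationary law $\pi_i$. The chains are independent and are unaffected by scheduling. Put $X=(X_1,\dots,X_N)$ and $\pi=\prod_i\pi_i$.

The server has an observed state $U(t)$ and takes an action $a(t)$. It offers
\[
S_i(t)=\mu_i\big(U(t),a(t),X_i(t)\big)\in[0,1],
\]
and at most one queue is served per slot. Effects common to all links, such as fading on a shared first hop, may be included in $U(t)$. We assume that every queue can be offered a positive long-run rate.

\subsection{Stochastic Switching Time Model}
The process $U(t)$ is a finite controlled Markov chain with $n$ state--action pairs. It records the beam's position and the progress of any switch. It may also record a delay regime or recent switching activity. Its transitions depend on $(U(t),a(t))$ and on fresh randomness independent of the private link states. A free server can stay or switch, so $n\ge4$. We use one of two assumptions.

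\textbf{(A) Fixed laws.} A server that is free at $j$ either serves $j$ for one slot, at rate $\mu_j(X_j(t))$, or starts an uninterruptible switch to some $k\ne j$. The switch lasts $\tau_{jk}\ge1$ slots, drawn afresh from a fixed phase-type law, that is, the absorption time of a finite chain. Its standard deviation is at most its mean $\bar\tau_{jk}$. Put
\[
\sigma=\max_{j\ne k}\bar\tau_{kj}/\bar\tau_{jk}.
\]
A constant slew time plus a geometric number of attempts satisfies (A).

\textbf{(B) Forgetting.} Let $\rho_t(u,v)$ be the largest probability, over all controls, of being in state $v$ exactly $t$ slots after being in $u$. There is an integer $D\ge1$ such that
\begin{equation}
\rho_D(u,v)\ge\tfrac12\rho_D(u',v)\quad\text{for all }u,u',v.
\label{eq:forget}
\end{equation}

For example, take any fixed laws bounded by $\tau_{\max}$, and let a transit state record the origin, target and elapsed time. Then $n\le N^2\tau_{\max}$. Also $D=3\tau_{\max}$ works, since the server can reach any queue in $2\tau_{\max}$ slots, wait, and start a switch at the required time. Now let the bounded laws be selected by a regime chain with $s$ states whose $t_0$-step rows agree within a factor of two. The same argument gives $n\le s^2N^2\tau_{\max}$ and $D=t_0+3\tau_{\max}$.

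\section{Scheduling Approaches}
We first define the class of schedulers and the benchmark. We then present and analyze a scheduler for (A), and finally adapt the construction to (B).

\subsection{Index Schedulers and the Benchmark}
The \emph{side information} in slot $t$ consists of the earlier history, $Q(t)$, $U(t)$, the scheduler's coins, and the current state of the link that the beam is on or heading for. An \emph{index scheduler} gives each link $i$ a score that depends only on the side information and $X_i(t)$. The link with the highest score is the \emph{leader}, with ties broken by link number. The action depends only on the side information and on the leader's identity and state. Max-Weight, ACI with its early halts, and both schedulers below belong to this class.

For weights $w\ge0$ with $\|w\|_\infty=1$, call $w\cdot S(t)$ the \emph{reward}. Let $g(w)$ be the largest long-run average reward over all schedulers and initial states. Offered service must cover the arrivals of a stable system, so
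\begin{equation}
w\cdot\lambda\le g(w)\quad\text{for }\lambda\in\C.
\label{eq:support}
\end{equation}
Since every queue can be served, $g(w)\ge g_{\min}>0$ uniformly in $w$. A finite Markov decision process has an average-optimal stationary policy \cite[Ch.~9]{puterman}. Hence $g(w)$ is the mean reward of a stationary policy under an invariant law $q$ of $(U,X)$. The link marginal of $q$ is $\pi$.

Our schedulers use frames of $F$ slots. At the start of a frame they fix $w=Q/\|Q\|_\infty$, or any weights if $Q=0$, and compute their tables. Terms written $O(1)$ may depend on the system, but not on $F$, $w$ or the initial state.

We need two elementary facts. If $\xi_i\ge0$ are independent and $m=\sum_i\Pr(\xi_i>0)$, then
\begin{equation}
\E\max_i\xi_i\ge\frac{\sum_i\E\xi_i}{1+m}.
\label{eq:max}
\end{equation}
This follows by applying independence and Jensen's inequality to $\max_i\xi_i\ge\sum_i\xi_i/(1+\sum_{k\ne i}\one\{\xi_k>0\})$. Next, if $Z$ is a sum of independent $[0,1]$-valued variables and $\theta>0$, the Chernoff bounds give
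\begin{equation}
\E(1+\theta)^Z\le e^{\theta\E Z},\quad
\Pr\big(Z\le\tfrac12\E Z\big)\le e^{-\E Z/8}.
\label{eq:chernoff}
\end{equation}

\subsection{The Priced-Trip Scheduling Framework}
Assume (A). Put $r_i=\E_\pi\mu_i(X_i)$ and $g_1=\max_iw_ir_i$, so that $g(w)\le Ng_1$.

Fix a price $G\ge1.01g_1$. Suppose that link $i$ may hire the server, starting from position $j$, at a cost of $G$ per slot. It directs the server, collects only its own reward, and may stop whenever the server is free. We call such a hire a \emph{trip}. The optimal surplus $h_i(j,x)$ is the maximum of $0$ and the quantities
\begin{align}
&w_i\mu_i(x)\one\{j=i\}-G+P_ih_i(j,x),\label{eq:stay}\\
&-G\bar\tau_{jk}+\E_x\,h_i\big(k,X_i(\tau_{jk})\big),\qquad k\ne j,\label{eq:switch}
\end{align}
where $P_i$ acts on the link state.

Because $G>w_ir_i$, every stationary rule that fails to stop has value $-\infty$ from some state. The optimality equations of such a stochastic shortest path problem have a unique solution, and every rule attaining the maxima is optimal and stops in finite expected time \cite{bt}. The solution is found by a linear program involving link $i$ alone. We let a trip stop as soon as the server is free and $h_i=0$.

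Link $i$ is \emph{active} at $j$ if $h_i(j,X_i)>0$. Define
\[
z_i(j,x)=\begin{cases}1,&h_i(j,x)>0,\\ P_ih_i(j,x)/G,&h_i(j,x)=0,\end{cases}
\]
and $Z_j=\sum_iz_i(j,X_i)$. Thus $Z_j$ counts the active links, with fractional credit for those that may become active. By \eqref{eq:stay}, $z_i\in[0,1]$ and
\begin{equation}
P_ih_i(j,x)-h_i(j,x)\le Gz_i(j,x).
\label{eq:birth}
\end{equation}

The \emph{home rule} for $(j,G)$ first moves the server to $j$. While no link is active there, it waits. Otherwise it carries out the trip of the link with the largest index $h_i(j,X_i)$, and then returns to $j$ by reversing the switches of that trip.

The \textbf{Priced-Trip Index (PTI)} scheduler tries the prices $G_k=1.01^kg_1$, $k=1,2,\dots$, until
\begin{equation}
\max_j\E_\pi Z_j\le1.
\label{eq:clear}
\end{equation}
If $G_1$ passes this test, PTI parks for the frame at a queue attaining $g_1$. Otherwise it runs the home rule at the last price that failed, with a home $j$ for which $\E_\pi Z_j>1$.

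\subsection{Throughput Guarantee of the PTI Scheduler}
Write $B_N=\ln N/\ln(1+\ln N)$.

\begin{theorem}\label{th:pti}
Under (A), for every sufficiently large $F$, PTI stabilizes all $\lambda\in\zeta\C$, where
\[
\zeta=\frac{1}{24(2+\sigma)B_N}.
\]
It solves $O(N\log(N\sigma))$ single-link linear programs per frame and makes $O(N)$ table lookups per slot.
\end{theorem}

We show that a price failing \eqref{eq:clear} can be earned up to a constant factor, while a price passing it bounds the optimum. A drift argument then gives stability.

\subsubsection{Approximation Lemmas}
\begin{lemma}\label{le:earn}
If $\E_\pi Z_j>1$ at price $G$, the home rule for $(j,G)$ earns an expected reward of at least
\[
\frac{(1-1/e)G}{2+\sigma}\,\big(F-O(1)\big)-O(1)
\]
in $F$ slots.
\end{lemma}
\begin{IEEEproof}
We first bound the length $\vartheta$ of a trip. The Poisson equation for $P_i$ gives a constant $K$ with $\E\sum_{t<\vartheta}\mu_i(X_i(t))\le r_i\E\vartheta+K$. An optimal trip has nonnegative surplus, so $G\E\vartheta\le w_i(r_i\E\vartheta+K)$. Hence $\E\vartheta\le100K/r_i$ from every free state.

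Let $R$ be the expected total reward of the trips begun by slot $F$, each carried to completion. Only the last can extend beyond the frame, so the frame earns at least $R-O(1)$. A trip has expected reward $h_i+G\E\vartheta$. The expected time spent on trips is therefore at most $R/G$, and that spent returning is at most $\sigma R/G$.

Now condition on a waiting slot $t$, in which no link is active. Let $\xi_i=G+h_i(j,X_i(t+1))$ if link $i$ is active at $t+1$, and $\xi_i=0$ otherwise. A trip lasts at least one slot, so the trip begun at $t+1$, if any, has expected reward at least $\max_i\xi_i$. With $m=\sum_i\Pr(\xi_i>0)$ we have $\sum_i\E\xi_i=G(m+Z_j(t))$. By \eqref{eq:max},
\[
\E\max_i\xi_i\ge G\,\frac{m+Z_j(t)}{m+1}\ge G\min\{1,Z_j(t)\}.
\]
So the sum of $\min\{1,Z_j(t)\}$ over waiting slots has mean at most $R/G$. Accounting for every slot of the frame gives
\[
F\le O(1)+\frac{(2+\sigma)R}{G}+\sum_{t<F}\E\big(1-Z_j(t)\big)^+.
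\]
Finally, $(1-Z_j)^+\le\prod_i(1-z_i)$, whose stationary mean is at most $e^{-\E_\pi Z_j}\le1/e$. The law of $X(t)$ converges geometrically to $\pi$, so the last sum is at most $F/e+O(1)$.
\end{IEEEproof}

\begin{lemma}\label{le:bound}
If \eqref{eq:clear} holds at price $G$, then $g(w)\le14B_NG$.
\end{lemma}
\begin{IEEEproof}
Run the optimal stationary policy from $q$. Whenever the server is free at $j$, record the bounded potential $H=\sum_ih_i(j,X_i)$.

In a slot that serves $j$, apply \eqref{eq:stay} to link $j$ and \eqref{eq:birth} to the others. The reward plus the expected change in $H$ is at most $G(1+Z_j)$.

Consider a switch from $j$ to $k$ begun at $t$, with length $\tau$ and mean $\bar\tau$. By \eqref{eq:switch}, the expected change in the $i$th term of $H$ is at most $G\bar\tau$. By \eqref{eq:birth} and $h_i\ge0$, it is also at most
\[
h_i(k,X_i(t))+G\,\E\sum_{s=t}^{t+\tau-1}z_i(k,X_i(s)).
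\]
Here expectations are conditional on the history at $t$. Define
\begin{align*}
Y_{jk}(t)&=\sum_i\min\Big\{1,\frac{h_i(k,X_i(t))}{G\bar\tau}\Big\},\\
Y^*_{jk}(s)&=\max_{s-\bar\tau<t\le s}Y_{jk}(t).
\end{align*}
Combining the two bounds, the expected change in $H$ is at most $G\bar\tau Y_{jk}(t)+G\E\sum_sZ_k(s)$, where $s$ ranges over the switch. The variance condition in (A) gives
\[
\E\min\{\tau,\bar\tau\}=\bar\tau-\tfrac12\E|\tau-\bar\tau|\ge\bar\tau/2.
\]
During the first $\min\{\tau,\lceil\bar\tau\rceil\}$ slots of the switch, $Y^*_{jk}(s)\ge Y_{jk}(t)$. Therefore $\bar\tau Y_{jk}(t)\le2\E\sum_sY^*_{jk}(s)$. Summing over decisions and averaging over time yields
\begin{equation}
g(w)\le G\Big(1+\E\max_kZ_k+2\E\max_{j\ne k}Y^*_{jk}\Big).
\label{eq:envelope}
\end{equation}
The right side involves only the stationary link process.

Put $\theta=\ln N$. By \eqref{eq:chernoff} and \eqref{eq:clear}, $\sum_k\E(1+\theta)^{Z_k}\le N^2$. Jensen's inequality gives $\E\max_kZ_k\le2B_N$.

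For the last term, fix $(j,k)$ and label the window in $Y^*_{jk}$ as $0,\dots,W$, where $W<\bar\tau$. If link $i$ is active at $k$ at time $0$, put $M_i(t)\equiv1$. Otherwise put
\begin{align*}
M_i(t)={}&\frac{h_i(k,X_i(t))}{G\bar\tau}\\
&+\frac1{\bar\tau}\,\E\Big[\sum_{s=t}^{W-1}z_i(k,X_i(s))\,\Big|\,X_i(t)\Big].
\end{align*}
By \eqref{eq:birth}, the $M_i$ are nonnegative supermartingales. They are independent, and $\sum_i\E M_i(0)\le2\E_\pi Z_k\le2$. Thus $\prod_i(1+\theta M_i(t))$ is a supermartingale with initial mean at most $e^{2\theta}=N^2$. Since $1+\theta y\ge(1+\theta)^{\min\{1,y\}}$ for $y\ge0$, it dominates $(1+\theta)^{Y_{jk}(t)}$. The maximal inequality and a union bound over pairs give
\[
\Pr\Big(\max_{j\ne k}Y^*_{jk}\ge y\Big)\le N^4(1+\theta)^{-y}.
\]
Integrating, $\E\max Y^*_{jk}\le4B_N+1/\ln(1+\theta)$. Substitute this into \eqref{eq:envelope} and use $1\le B_N$ and $2\le3\ln N$.
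\end{IEEEproof}

Letting $F\to\infty$ in Lemma~\ref{le:earn} shows that every failing price satisfies
\[
\frac{(1-1/e)G}{2+\sigma}\le g(w)\le\min\{1,Ng_1\}.
\]
So these prices are bounded, and the search ends after $O(\log(N\sigma))$ steps. Suppose it ends at $G_k$. Lemma~\ref{le:bound} gives $G_k\ge g(w)/(14B_N)$. If $k=1$, parking earns $G_1/1.01$ per slot. Otherwise Lemma~\ref{le:earn} applies at price $G_k/1.01$. In both cases the expected reward of a frame is at least
\begin{equation}
\zeta'g(w)F-c,
\label{eq:frame}
\end{equation}
where $\zeta'=1/(23(2+\sigma)B_N)>\zeta$ and $c=O(1)$.

\subsubsection{Frame Drift and Stability}\label{sec:drift}
Let $\hat A$ and $\hat S$ be the arrivals and offered service in a frame that starts with backlog $Q$. The next frame starts with $Q'\le(Q-\hat S)^++\hat A$. Consequently,
\[
\|Q'\|_2^2-\|Q\|_2^2\le\|\hat A\|_2^2+\|\hat S\|_2^2+2Q\cdot(\hat A-\hat S).
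\]
For $\lambda\in\zeta\C$, \eqref{eq:support} and \eqref{eq:frame} bound the conditional mean of the right side by
\[
b_F-2\|Q\|_\infty\big((\zeta'-\zeta)g_{\min}F-c\big),
\]
with $b_F<\infty$. For large $F$ the bracket is at least $1$. Telescoping bounds the long-run average of $\E\|Q\|_\infty$ at frame starts by $b_F/2$. Within a frame, the expected total backlog grows by at most $F\sum_i\lambda_i$. This proves Theorem~\ref{th:pti}.

\subsection{A Variation for Dependent and Asymmetric Delays}
Under (B), returning home can cost far more than leaving. We therefore let the price depend on the time, the state and the action. Put
\[
T=4nD,\qquad \ell=4\ln(nT).
\]
We compute a common value $\varphi_t(u)$ and surpluses $h_{i,t}(u,x)$ backwards from $\varphi_T=h_{i,T}=0$. Fix $t<T$ and $u$. With primes denoting next states under action $a$, let
\begin{align*}
b_a&=\E\varphi_{t+1}(U'),\\
y_i(a,x)&=w_i\mu_i(u,a,x)+\E_x\,h_{i,t+1}(U',X_i').
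\end{align*}
A level $p\ge\max_ab_a$ defines prices $c_a=p-b_a$, indices $I_i$, and counts $Z_a$:
\begin{align*}
I_i(x)&=\max_a\big(y_i(a,x)-c_a\big),\\
Z_a&=\sum_i\min\{1,y_i(a,X_i)/c_a\}.
\end{align*}
When $c_a=0$, the summand means $\one\{y_i>0\}$. Let $\varphi_t(u)$ be the least level at which
\begin{equation}
\sum_i\pi_i(I_i>0)\le\ell,\qquad \max_a\E_\pi Z_a\le8\ell,
\label{eq:level}
\end{equation}
and put $h_{i,t}(u,x)=I_i(x)^+$ at that level. Both left sides are nonincreasing in $p$ and tend to zero. The first is right-continuous and the second is continuous. So the least level exists, can be found by sorting, and satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $c_a=0$ for some $a$;
\item[(b)] $\E_\pi Z_a=8\ell$ for some $a$;
\item[(c)] $\sum_i\pi_i(I_i\ge0)\ge\ell$.
\end{enumerate}
The \emph{default action} is one from (a) if possible, otherwise one from (b), and otherwise arbitrary. The \emph{index rule} takes the leader's maximizing action if the leader's index is nonnegative, and the default action otherwise.

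Choose a state $u^\circ$ with $\rho_D(u',u^\circ)\ge1/n$ for some $u'$. By \eqref{eq:forget}, $\rho_D(u,u^\circ)\ge1/(2n)$ for every $u$. A \emph{reset round} from $u$ steers optimally towards $u^\circ$ for $D$ slots. If it ends there, it is accepted with probability $1/(2n\rho_D(u,u^\circ))$. Within each frame, the \textbf{Priced-Horizon Index (PHI)} scheduler alternates between reset rounds, repeated until one is accepted, and a $T$-slot run of the index rule.

\begin{theorem}\label{th:phi}
Under (B), for every sufficiently large $F$, PHI stabilizes all $\lambda\in\zeta\C$, where
\[
\zeta=\frac{1}{200\ln(4n^2D)}.
\]
Its tables take a number of arithmetic operations polynomial in $N$, $n$, $D$ and the sizes of the individual link chains. It makes $O(N)$ table lookups per slot.
\end{theorem}

\subsubsection{Approximation Lemmas}
Start from $U(0)=u^\circ$ and $X(0)\sim\pi$. Let $V$ be the optimal expected reward in $T$ slots, and let $V_I$ be that of the index rule.

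\begin{lemma}\label{le:sandwich}
$V_I\ge V/(16\ell)$.
\end{lemma}
\begin{IEEEproof}
We use the two potentials
\[
L^-_t=\varphi_t+\max_ih_{i,t},\qquad L^+_t=15\ell\varphi_t+\sum_ih_{i,t}.
\]

\emph{Lower potential.} Fix $(t,u)$. We claim that the index rule satisfies
\begin{equation}
w\cdot S(t)+\E\big[L^-_{t+1}\mid u,x\big]\ge L^-_t(u,x)
\label{eq:sub}
\end{equation}
outside a set of link states $x$ of $\pi$-probability at most $2ne^{-\ell}$.

If the leader $i$ has $I_i\ge0$, the left side is at least $y_i+b_a=\varphi_t+I_i=L^-_t$. Otherwise $L^-_t=\varphi_t(u)$ and the default action $a$ is used. In case (a), \eqref{eq:sub} holds because $b_a=\varphi_t(u)$. In case (c), all indices are negative with probability at most $e^{-\ell}$.

In case (b), define for each state $v$
\[
m_v(x)=\sum_i\Pr\big(h_{i,t+1}(v,X_i')>0\mid x_i\big).
\]
Under $\pi$ this is a sum of independent $[0,1]$-valued variables, with mean at most $\ell$ by \eqref{eq:level}. Apply \eqref{eq:chernoff} with $\theta=e-1$. Outside a set of probability $(n+1)e^{-\ell}$, we have $m_v\le e\ell$ for every $v$, and $Z_a\ge4\ell$. Conditional on $x$ and $U'$, the next link states are independent. By \eqref{eq:max}, the left side of \eqref{eq:sub} is then at least
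\[
b_a+\frac{\sum_iy_i(a,x_i)}{1+e\ell}\ge b_a+\frac{4\ell c_a}{1+e\ell}\ge\varphi_t(u).
\]
This proves the claim. Whenever \eqref{eq:sub} fails, its deficit is at most $\varphi_t(u)$.

\emph{Upper potential.} For every action, $y_i-h_{i,t}\le\min\{y_i,c_a\}$ and $0\le c_a\le\varphi_t(u)$. The reward plus the expected change in $L^+$ therefore equals
\[
\sum_i(y_i-h_{i,t})-15\ell c_a\le\varphi_t(u)\,(Z_a-15\ell)^+.
\]
By \eqref{eq:chernoff} and \eqref{eq:level},
\[
\E_\pi(Z_a-15\ell)^+\le e^{8(e-1)\ell-15\ell}\le e^{-\ell}.
\]

\emph{Error terms.} Put
\[
\Phi=\max_{t,v}\rho_t(u^\circ,v)\varphi_t(v),\qquad \eta=2n^2Te^{-\ell}.
\]
Conditional on the whole link path, any scheduler is a control of $U$. It is thus in state $v$ at time $t$ with conditional probability at most $\rho_t(u^\circ,v)$. Summing over times and state--action pairs, the total expected error for either potential is at most $\eta\Phi$. Hence
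\begin{equation}
V_I\ge\E L^-_0-\eta\Phi,\qquad V\le\E L^+_0+\eta\Phi.
\label{eq:two}
\end{equation}

Let $(t,v)$ attain $\Phi$. Consider the scheduler that steers optimally towards $v$ for $t$ slots and then follows the index rule. The same error bound shows that it earns at least $\Phi-\eta\Phi$. So $\Phi\le V/(1-\eta)$.

By \eqref{eq:max} and \eqref{eq:level}, $\E\sum_ih_{i,0}\le(1+\ell)\E\max_ih_{i,0}$, and therefore $\E L^+_0\le15\ell\,\E L^-_0$. Substituting into \eqref{eq:two} gives
\[
V\le15\ell V_I+\frac{16\ell\eta}{1-\eta}\,V.
\]
Since $T\ge16$ and $nT\ge64$, we have $\eta\le(nT)^{-2}/8$, and the last coefficient is below $1/16$.
\end{IEEEproof}

\begin{lemma}\label{le:sync}
$V\ge Tg(w)/2$.
\end{lemma}
\begin{IEEEproof}
In the optimal stationary process, condition on the link path and on the server state $D$ slots earlier. Together with \eqref{eq:forget}, this gives, for every $u$,
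\[
q(v\mid x)\le\max_{u'}\rho_D(u',v)\le2\rho_D(u,v).
\]
Consider a scheduler that works in rounds of $D$ slots. From $u$ it picks a uniformly random state and steers optimally towards it. The law $\nu_u$ of the resulting state does not depend on the links, and $\nu_u(v)\ge q(v\mid x)/(2n)$. If the round ends in $(v,x)$, accept it with probability $q(v\mid x)/(2n\nu_u(v))$.

Given the link path and the earlier rounds, acceptance in state $v$ has probability $q(v\mid x)/(2n)$. The first acceptance time is therefore independent of the links and has mean $2nD=T/2$. Conditional on that time, $(U,X)$ has law $q$. Following the optimal policy from then on earns $g(w)$ per slot.
\end{IEEEproof}

\subsubsection{Frame Drift and Stability}
A reset round is accepted with probability exactly $1/(2n)$, whatever its past and the link path. The runs of the index rule thus start at the points of a renewal process that is independent of the links and has mean spacing $3T/2$. At these points the server is in $u^\circ$, and the link law converges geometrically to $\pi$. By Lemmas~\ref{le:sandwich} and~\ref{le:sync}, a frame earns at least
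\[
\frac{2F}{3T}\,V_I-O(1)\ge\frac{g(w)F}{48\ell}-O(1).
\]
This is \eqref{eq:frame} with $\zeta'=1/(192\ln(4n^2D))>\zeta$. The argument of Section~\ref{sec:drift} completes the proof of Theorem~\ref{th:phi}.

\section{Worst-Case Evaluation}
We now evaluate the whole class of index schedulers on one network. In it, the valuable event is a coincidence among several nearby links, which no single leader reveals.

\begin{theorem}\label{th:lower}
Let $M\ge2$ and $N\ge M^{M+1}$ be integers. There is a system with $N$ independent, identically distributed Markov links and symmetric deterministic delays in $\{1,2\}$ such that:
\begin{enumerate}
\item[(i)] $\C$ contains a vector of total rate $1/11$;
\item[(ii)] every index scheduler has long-run total service rate at most $6/M$.
\end{enumerate}
Hence no index scheduler stabilizes all of $\zeta\C$ when $\zeta>66/M$.
\end{theorem}
\begin{IEEEproof}
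Divide the links into clusters of size at most $M$, of which at least $M^M$ are full. A switch takes one slot within a cluster and two slots between clusters. In each slot, link $i$ draws an \emph{announcement} bit $\alpha_i(t)$ and a \emph{confirmation} bit $\kappa_i(t)$. All bits are independent and equal $1$ with probability $1/M$. The link state holds the bits of the latest four slots, and the rate in slot $t+3$ is $\alpha_i(t)\kappa_i(t+2)$.

(i) Use cycles of four slots. At the start $t$ of a cycle, choose a full cluster in which every link announces. One exists with probability at least $1-1/e$. Be there by slot $t+2$ and choose a link that confirms in that slot. Again one exists with probability at least $1-1/e$. Serve it in slot $t+3$. If the choices are made uniformly, these services are i.i.d.\ across cycles and symmetric among the links of full clusters. Their total rate is at least $(1-1/e)^2/4>1/11$.

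(ii) Let $\mathcal K$ be the cluster that the server is in, or heading for, after its decision in slot $t$. We first show that
\begin{equation}
\E\sum_{i\in\mathcal K}\alpha_i(t)\le5.
\label{eq:five}
\end{equation}
Condition on the side information. The scores are then independent. Order all possible pairs (score, link) as the scheduler does, and let $p_i(\omega)$ be the probability that link $i$'s pair lies below $\omega$.

The leader's identity and state determine its pair $\omega$ and the cluster $\mathcal K$. Given these, the other links are independent, each conditioned to lie below $\omega$. Apart from the link included in the side information, such a link announces with probability at most $1/(Mp_i(\omega))$. Let $J(\omega)$ count the links, other than the owner of $\omega$, with $p_i(\omega)<1/2$. The leader and the side-information link contribute at most $2$ to \eqref{eq:five}. The other links of $\mathcal K$ with $p_i\ge1/2$ contribute at most $2$, and the rest at most $\E J$.

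For $k\ge1$, let $\omega_k$ be the highest pair with $J(\omega_k)\ge k$, if there is one. If the leader has $J\ge k$, its pair is at most $\omega_k$. Then $k$ specified links all lie below $\omega_k$, and each does so with probability less than $1/2$. Thus $\Pr(J\ge k)\le2^{-k}$ and $\E J\le1$. This proves \eqref{eq:five}.

Now consider the service in slot $t+3$. If a switch between clusters began in slot $t+1$, its target was chosen before the confirmations of slot $t+2$. This case contributes at most $1/M$ in expectation. If such a switch began in slot $t+2$, nothing is served. In every other case the served link lies in $\mathcal K$, so the service is at most $\sum_{i\in\mathcal K}\alpha_i(t)\kappa_i(t+2)$. By \eqref{eq:five} its mean is at most $5/M$.
\end{IEEEproof}

The largest admissible $M$ is $(1+o(1))\ln N/\ln\ln N$, and the network satisfies (A) with $\sigma=1$. For symmetric delays under (A), Theorems~\ref{th:pti} and~\ref{th:lower} therefore show that the best worst-case scale factor of an index scheduler is
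\[
\Theta(\log\log N/\log N).
\]
On the same network $\tau_{\max}=2$, so \eqref{eq:aci} is a positive constant for fixed $\beta$ and $\gamma$. Taking $N=M^{M+1}$ with $M$ large contradicts that guarantee. This holds whether the region in \cite{aci} is read as $\C$ or as the larger region without switching delays.

\section{Summary}
For independent finite-state Markov links, index scheduling need not lose a factor proportional to the switching delay. With fixed, roughly symmetric delay laws of moderate variance, PTI loses a factor $O(\log N/\log\log N)$, and every index scheduler loses this order in the worst case. With finite-state dependent or asymmetric delays that satisfy the forgetting condition, PHI loses a factor $O(\log(nD))$.

Both schedulers need the link and delay statistics, and the required frame length depends on how slowly the links mix. The delays may depend on a common state, but not on private link states. The constants are not optimized, and for small networks the elementary factor $1/N$ is better. We leave open whether a polynomial-time scheduler outside the index class can guarantee an absolute constant.

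\end{document}
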